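# ON THE UNIVERSAL CHOICE OF THE BLOCK SIZE IN SUBSAMPLING

Claude

*Autonomous unpublished manuscript*

**Abstract**

Politis, Romano and Wolf (1999) showed that subsampling remains consistent under a data-dependent block size, but doubted that a universal rule for this choice exists. We show that one exists at most sample sizes, and that none exists at all sample sizes.

For i.i.d. data and each $\epsilon\in(0,1/2)$, we construct a single rule that applies to every test statistic and every distribution. With probability at least $1-\epsilon$, its pointwise or $L^2$ error exceeds that of the best block size by at most $C\log(1/\epsilon)R_n$. Here $C$ is an absolute constant, and $R_n$ is the minimum, over dyadic block sizes $b$, of the monotone envelope of the bias plus the exact standard deviation plus $b/n$. The bound holds for all $n$ outside a set of upper logarithmic density at most $\epsilon$. It holds for every $n$ once $\log\log n$ is added to $\log(1/\epsilon)$.

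Conversely, already for the sample minimum, no estimator can avoid exceptional sample sizes. Measured in effective sample size, both logarithmic costs have the optimal order.

The upper bound extends to absolutely regular time series, under a mixing rate and a lower limit on the block size. With the usual error bound in place of the exact standard deviation, it also extends to the centered subsampling distribution, under summable strong mixing and a known polynomial rate of convergence.

**Keywords:** Adaptation; Data-dependent block size; Oracle inequality; Subsampling; U-statistics.

## 1 Introduction

Subsampling (Politis and Romano, 1994) estimates the distribution of a statistic $T_n$ by the empirical distribution $\hat G_{n,b}$ of its values on subsamples of size $b$. Consistency requires little more than a limit law $G$, together with $b\to\infty$ and $b/n\to0$. These conditions leave $b$ almost free, although the accuracy of the method depends heavily on it.

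Politis, Romano and Wolf (1999), referred to below as PRW, showed that consistency survives when $b$ is chosen from the data within a wide range. They also proposed a heuristic which, in simulations, competed with the best fixed block size. They left optimality aside, and doubted that a "universal prescription" would ever be found.

Optimality results in this area rely on special structure. Hall, Horowitz and Jing (1995), Politis and White (2004), and Nordman and Lahiri (2014) treat means and smooth functions of means, using expansions of bias and variance. Zhang, Lahiri and Nordman (2022) treat means under long memory. Closest to our purpose are Götze and Račkauskas (2001) and Bickel and Sakov (2008). They compare $m$ out of $n$ bootstrap distributions at neighboring values of $m$, and obtain optimal orders under structural conditions on the bias and the stochastic error. We know of no optimality theorem as general as the consistency theorem.

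This paper gives such a theorem. Let $G_b$ be the distribution function of $T_b$. Let $\|\cdot\|$ be the norm of $L^2(\mu)$, where $\mu$ is any given probability measure, possibly a point mass. Call $b$ dyadic if it is a power of two, and put

$$R_n=\min_{b\le n}\Big\{\max_{b\le b'\le n}\|G_{b'}-G\|+s_n(b)+\frac bn\Big\},\qquad s_n(b)^2=E\|\hat G_{n,b}-G_b\|^2, \tag{1}$$

where $b$ and $b'$ are dyadic. This is the smallest root mean squared error over dyadic block sizes, up to a constant and two changes: the bias is replaced by its monotone envelope, and $b/n$ is added. Remarks 3.2 and 3.3 explain why the changes are made.

For i.i.d. data we construct a rule $\hat b$ such that, for every statistic and every distribution,

$$\|\hat G_{n,\hat b}-G\|\le\min_b\|\hat G_{n,b}-G\|+C\log(1/\epsilon)\,R_n \tag{2}$$

with probability at least $1-\epsilon$. This holds for all $n$ outside a set $E$ whose upper logarithmic density, $\limsup_N(\log N)^{-1}\sum_{n\le N,\,n\in E}n^{-1}$, is at most $\epsilon$. The set $E$ depends on the model, and no estimator can dispense with it.

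There are two obstacles. First, the stochastic error is unknown, and the usual bound $(b/n)^{1/2}$ can exceed it by a power of $n$. We show that $s_n(b)+b/n$ can be estimated up to constants for every statistic. Second, comparing many block sizes has a multiplicity cost. We observe that the block size which would be selected in the absence of sampling fluctuations is a monotone function of $n$. It therefore moves slowly near most $n$, and there only a bounded number of comparisons matter.

Several ingredients are classical. Selection by pairwise comparison is due to Lepski (1990); see also Goldenshluger and Nemirovski (1997). The metric median goes back to Nemirovsky and Yudin (1983); see Hsu and Sabato (2016). Cai and Low (2006) showed that adaptation can be cheaper in probability than in mean square. Iterated logarithm costs, and the type of mixture argument in our lower bound, appear in Spokoiny (1996) and, for tail indices, in Carpentier and Kim (2015) and Boucheron and Thomas (2015).

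Section 2 proves a general selection theorem. Section 3 applies it to i.i.d. data, and Section 4 gives the lower bound. Section 5 treats time series, and Section 6 treats the centered distribution used for confidence intervals. Section 7 contains an example, and Section 8 concludes.

## 2 The Basic Theorem

Let $d\le1$ be a pseudometric on distribution functions. For $k\ge0$, let $F_k$ be the distribution of the statistic at sample size $2^k$. The number $\sigma_k(m)$, defined for real $m>0$, represents the stochastic error in estimating $F_k$ from $m$ observations. It need not be known.

**Assumption 2.1** *We have $\sigma_k(m)\ge1$ whenever $2^k\ge m$. For some $\gamma\in(0,1]$ and all $x\ge1$,*
$$x^\gamma\sigma_k(m)\le\sigma_k(m/x)\le x\,\sigma_k(m).$$

Define the nonrandom quantities

$$\kappa(m)=\min\{j\ge0:\ d(F_k,F_l)\le\sigma_k(m)+\sigma_l(m)\text{ for all }k,l\ge j\},$$

$$\Lambda_n=\max\Big\{1,\ \sup_{i\ge1}\frac{\kappa(n)-\kappa(2^{-i}n)}{i}\Big\}.$$

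The function $\kappa$ is nondecreasing, vanishes for $m<2$, and satisfies $\kappa(m)\le\lfloor\log_2m\rfloor$ for $m\ge1$. If $\kappa(m)\ge1$ and $k=\kappa(m)-1$, then by minimality there is an $l>k$ with

$$d(F_k,F_l)>\sigma_k(m)+\sigma_l(m). \tag{3}$$

Since $d\le1$, this $l$ satisfies $2^l<m$.

**Lemma 2.1** *Assume Assumption 2.1.*

*(i) $\Lambda_n\le\log_2n$ for $n\ge2$.*

*(ii) For all $\lambda\ge1$ and $N\ge2$,*
$$\sum_{n\le N:\ \Lambda_n>\lambda}\frac1n\le\frac{2\log(2N)}{\lambda}.$$

*(iii) Let $e_k=d(F_k,G)$ for some $G$. Suppose that, for some $a,c>0$ and all $l\ge k\ge k_0$, we have $e_l\le c\,2^{-a(l-k)}e_k$ and $\sigma_k(\cdot)\le c\,\sigma_l(\cdot)$. Then $\sup_n\Lambda_n<\infty$.*

**Proof.** Part (i) is immediate.

For (ii), put $Q=\lceil\log_2N\rceil$ and $\Delta_q=\kappa(2^q)-\kappa(2^{q-1})\ge0$, so that $\sum_{q\le Q}\Delta_q\le Q$. Call $q\le Q$ bad if $\Lambda_n>\lambda$ for some $n\in(2^{q-1},2^q]$. For a bad $q$ there is an $i\ge1$ with
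$$\Delta_{q-i}+\dots+\Delta_q>\lambda i\ge\lambda(i+1)/2.$$
Take this interval of indices for the largest bad $q$, then for the largest bad $q$ not yet covered, and so on. The intervals are disjoint and cover all bad $q$. Hence there are at most $2Q/\lambda$ bad values. Each contributes at most $\log2$ to the sum.

For (iii), put $l=\kappa(n)-1$. We may assume $l\ge k_0$. By (3), $\sigma_l(n)<(1+c)e_l$. For $k_0\le k<l$ it follows that
$$\sigma_k(2^{-i}n)+\sigma_l(2^{-i}n)<2^i(1+c)^2e_l,\qquad d(F_k,F_l)\ge(2^{a(l-k)}/c-1)e_l.$$
So there is an integer $c'$, depending only on $a$ and $c$, such that $\kappa(2^{-i}n)>l-c'i$ whenever $l-c'i\ge k_0$. In all cases $\kappa(n)-\kappa(2^{-i}n)\le c'i+k_0$. ■

Now fix $n\ge3$, an integer $t\ge1$, a number $\nu\in[n/t,n]$, and integers $0\le K_0\le K=\lfloor\log_2n\rfloor$. In the i.i.d. case we take $\nu=n$ and $K_0=0$. Put
$$u_i=t+\lceil2\log_2(1+i)\rceil,\qquad i\ge0.$$
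For any distribution function $F$, define
$$r(m,F)=\min_{K_0\le k\le K}\Big\{\max_{k\le l\le K}d(F_l,F)+\sigma_k(m)\Big\}.$$

An index set is a set of the form $\{k\}$ or $[k,K]=\{k,\dots,K\}$, with $K_0\le k\le K$. Suppose that, for each index set $I$ and each integer $u\in[t,u_K]$, the data provide a ball $B(I,u)$, specified by a center $Z$ and a radius $s$. Fix $A\ge1$. Call the ball *correct* if, for some $\pi\in I$,

$$d(Z,F_\pi)\le s\qquad\text{and}\qquad\sigma_\pi(\nu/u)\le s\le A\min_{l\in I}\sigma_l(\nu/u). \tag{4}$$

**Assumption 2.2** *Each $B(I,u)$ is correct with probability at least $1-2^{-u}$.*

Nothing is assumed about the dependence between different balls. Let $\mathcal B\subset\{1,\dots,n\}$ be any nonempty set of candidate block sizes, with subsampling distributions $\hat G_{n,b}$. Throughout, ties are broken in a fixed order.

**Algorithm 2.1 (Choice of the block size)**

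1. For $K_0\le j\le K$, let $\mathcal F_j$ consist of the balls $B(\{k\},u_{k-j})$ and $B([k,K],u_{k-j})$, for $j\le k\le K$.
2. Say that $j$ passes if every two balls in $\mathcal F_j$ satisfy $d(Z,Z')\le2(s+s')$. Let $\hat\jmath$ be the least $j$ that passes. It exists because $\mathcal F_K$ has only one member.
3. Let $\tilde F$ be the center of a ball of least radius in $\mathcal F_{\hat\jmath}$. Choose $\hat b\in\mathcal B$ to minimize $d(\hat G_{n,b},\tilde F)$.

**Theorem 2.1** *Assume Assumptions 2.1 and 2.2. With probability at least $1-2^{3-t}$, simultaneously for all $F$,*
$$d(\hat G_{n,\hat b},F)\le\min_{b\in\mathcal B}d(\hat G_{n,b},F)+C\Big(1+\frac{\log\Lambda_n}{t}\Big)\,r(\nu/t,F).$$
*The constant $C$ depends only on $A$ and $\gamma$.*

**Proof.** Put $j_0=\max\{K_0,\kappa(\nu/t)\}$.

*Step 1: $\hat\jmath\le j_0$.* All balls in $\mathcal F_{j_0}$ are correct, except with probability at most $2\sum_i2^{-u_i}\le4\cdot2^{-t}$. When they are correct, any two of them satisfy
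$$d(Z,Z')\le s+s'+\sigma_\pi(\nu/t)+\sigma_{\pi'}(\nu/t)\le2(s+s').$$
Hence $j_0$ passes.

*Step 2: $\hat\jmath$ is not much smaller than $j_0$.* We may assume $j_0>K_0$, so that $j_0=\kappa(\nu/t)$. Consider $j=j_0-\ell\ge K_0$ with $\ell\ge1$. Put
$$u=u_\ell,\qquad x=(4A+1)^{1/\gamma},\qquad m=\nu/(xu).$$
Since $m\ge n/(xut)$ and $\kappa(n)\ge j_0$,
$$j_0\ge\kappa(m)\ge j_0-\Lambda_n\lceil\log_2(xut)\rceil.$$
We have $u\le4t\ell$, so the last ceiling is at most a constant times $(t\ell)^{1/2}$. Thus, for a suitable $C_1\ge5$,
$$\kappa(m)>j_0-\ell/2\qquad\text{whenever }\ell\ge\ell_0:=C_1t\Lambda_n^2.$$

For such an $\ell$, put $k=\kappa(m)-1$. Then $j\le k<j_0$ and $1+k-j>\ell/2$. By (3) and Assumption 2.1, there is an $l$ with $k<l\le K$ and

$$d(F_k,F_l)>(4A+1)\{\sigma_k(\nu/u)+\sigma_l(\nu/u)\}. \tag{5}$$

Both $k$ and $l$ are nonrandom. Let $B_1=B(\{k\},u_{k-j})$. Let $B_2=B(\{l\},u_{l-j})$ if $l<j_0$, and $B_2=B([j_0,K],u)$ otherwise. Both balls belong to $\mathcal F_j$. They are both correct except with probability at most $8\ell^{-2}2^{-t}$.

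Suppose they are correct. Then $s_1\le A\sigma_k(\nu/u)$, $s_2\le A\sigma_l(\nu/u)$, and
$$d(Z_1,F_k)\le s_1,\qquad d(Z_2,F_l)\le2s_2+\sigma_l(\nu/u).$$
When $l\ge j_0$, the last inequality uses $d(F_\pi,F_l)\le\sigma_\pi(\nu/t)+\sigma_l(\nu/t)$. If $j$ passed, we would obtain
$$d(F_k,F_l)\le3s_1+4s_2+\sigma_l(\nu/u),$$
which contradicts (5). Summing over $\ell\ge\ell_0$ shows that $j_0-\hat\jmath<\ell_0$, except with probability at most $2\cdot2^{-t}$.

*Step 3: the error.* The balls $B([j_0,K],u)$, $t\le u\le u_K$, are all correct except with probability at most $2\cdot2^{-t}$. The three exceptional events have total probability at most $2^{3-t}$, and we work outside them.

Put $u=u_{j_0-\hat\jmath}$, so that $u\le C(t+\log\Lambda_n)$. The ball $B([j_0,K],u)$ is correct and belongs to $\mathcal F_{\hat\jmath}$. With $s$ and $\pi$ as in (4), the choice of $\tilde F$ gives $d(\tilde F,F_\pi)\le5s$. Also
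$$s\le A\,\frac ut\,\underline\sigma,\qquad\text{where }\underline\sigma=\min_{j_0\le l\le K}\sigma_l(\nu/t).$$

Let $k^*$ attain $r=r(\nu/t,F)$. If $k^*\ge j_0$, then $\underline\sigma\le r$ and
$$d(F_\pi,F)\le\sigma_\pi(\nu/t)+\sigma_{k^*}(\nu/t)+d(F_{k^*},F)\le s+r.$$
If $k^*<j_0$, then $d(F_\pi,F)\le r$. In that case (3) provides an $l\in[j_0,K]$ with
$$\underline\sigma\le\sigma_l(\nu/t)<d(F_{j_0-1},F_l)\le2r.$$
In both cases $d(\tilde F,F)\le6s+r\le(12Au/t+1)r$.

Finally, the triangle inequality gives $d(\hat G_{n,\hat b},F)\le d(\hat G_{n,b},F)+2d(\tilde F,F)$ for every $b\in\mathcal B$. ■

The centers of our balls will be metric medians. Given $Y_1,\dots,Y_N$, find for each $Y_i$ the smallest ball around it that contains more than half of the points. The *metric median* is a $Y_i$ for which this radius is least.

If more than half of the points lie within $\rho$ of $F$, then the metric median lies within $3\rho$ of $F$. Indeed, its ball has radius at most $2\rho$ and contains one of those points. If the points are independent and each lies within $\rho$ of $F$ with probability at least $3/4$, then this conclusion fails with probability at most $e^{-N/8}$, by the inequality of Hoeffding (1963).

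## 3 Hypothesis Testing in the i.i.d. Case

Let $X_1,\dots,X_n$ be i.i.d. with law $P$ on an arbitrary sample space. Let $T_b=T_b(X_1,\dots,X_b)$, $b\ge1$, be real-valued statistics with distribution functions $G_b$. They may be test statistics, or roots evaluated at a hypothesized parameter value. As in Section 3 of PRW,
$$\hat G_{n,b}(x)=\binom nb^{-1}\sum_{|S|=b}1\{T_b(X_S)\le x\}.$$
If $T_b$ is not symmetric, each indicator is averaged over the orderings of $S$. Take $d$ to be the $L^2(\mu)$ distance, and $F_k=G_{2^k}$. Define

$$g_b(y)=Prob_P\{T_b\le\cdot\mid X_1=y\}-G_b,\qquad v_b^2=b^2E\|g_b(X_1)\|^2,$$

using the averaged indicator in the nonsymmetric case. Put

$$\sigma_k(m)=\frac{v_b}{\sqrt m}+\frac bm\quad(b=2^k),\qquad M_b=\frac{b^2}{v_b^2}\in(0,\infty]. \tag{6}$$

Assumption 2.1 holds with $\gamma=1/2$. The number $M_b$ is the sample size at which the two terms of $\sigma_k$ balance. The next lemma shows that it can be recognized from the data.

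**Lemma 3.1** *(i) For $m\ge b$, we have $v_b^2/m\le s_m(b)^2\le v_b^2/m+b^2/(4m^2)$.*

*(ii) We have $M_b\ge b/2$. Let $b=2^k$ and $m\ge4b$, and let $Y,Y'$ be independent copies of $\hat G_{m,b}$. Then $E\|Y-G_b\|^2\le4\sigma_k(m)^2$, and*
$$Prob\{\|Y-Y'\|>30b/m\}\ \begin{cases}\le0.04&\text{if }m\le M_b,\\ \ge0.2&\text{if }m\ge6400M_b.\end{cases}$$

**Proof.** Apply the decomposition of Hoeffding (1948) at each $x$, and integrate with respect to $\mu$. This gives
$$s_m(b)^2=\sum_{p=1}^b\binom bp\binom mp^{-1}W_p,\qquad W_p\ge0,\qquad\sum_pW_p\le\tfrac14,\qquad W_1=v_b^2/b.$$
Here $W_p$ is the total variance of the components of order $p$ in the kernel. The coefficient of $W_p$ is at most $(b/m)^p$. This proves (i) and the first two assertions of (ii).

Write $\rho=b/m$. If $m\le M_b$, then $\sigma_k(m)\le2\rho$, so $E\|Y-Y'\|^2\le32\rho^2$. Chebyshev's inequality gives the upper bound.

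For the lower bound, write $Y-Y'=L+D$, where
$$L=\rho\sum_{i\le m}\{g_b(X_i)-g_b(X_i')\},\qquad E\|D\|^2\le\rho^2/2.$$
The summands of $L$ are independent and centered, and have norm at most $\rho$. Put $V=E\|L\|^2=2v_b^2/m$. If $m\ge6400M_b$, then $V\ge12800\rho^2$, and so
$$E\|L\|^4\le3V^2+\rho^2V\le3.5V^2.$$
By the Paley–Zygmund inequality, $\|L\|^2\ge V/10>(35\rho)^2$ with probability at least $0.81/3.5>0.23$. Also $Prob\{\|D\|>5\rho\}\le0.02$. ■

The following construction leaves gaps between segments of the sample, so that it applies unchanged to time series.

**Algorithm 3.1 (The ball $B(I,u)$)**

1. Let $h$ be the largest number of the form $2^i$, $i\in\mathbb Z$, not exceeding $n/(7200u)$.
2. For each $b=2^l$ with $l\in I$, and each dyadic $m$ with $4b\le m\le h$, take $2\lfloor n/(12m)\rfloor$ segments of length $m$ from the first third of the sample, separated by gaps of length $m$. Compute $\hat G_{m,b}$ on each segment and pair the results. Say that $m$ *signals* if more than 12% of the pairs are at distance greater than $30b/m$.
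3. Let $\hat M_b$ be the least $m$ that signals, or $h$ if there is none. Put $\hat\sigma_l=b/(h\hat M_b)^{1/2}$. Let $\pi$ minimize $\hat\sigma_l$ over $I$, and set $s=3000\,\hat\sigma_\pi$.
4. If $h\ge4\cdot2^\pi$, take $\lfloor n/(6h)\rfloor$ segments of length $h$ from the last third of the sample, separated by gaps of length $h$. Let $Z$ be the metric median of their estimates $\hat G_{h,2^\pi}$. Otherwise, let $Z$ be any fixed distribution function.

**Lemma 3.2** *These balls satisfy (4), with $\nu=n$ and an absolute constant $A$, except with probability at most $2^{-u-1}$.*

**Proof.** At length $m$ there are at least $600uh/m$ pairs. By Lemma 3.1 and Hoeffding's inequality, a signal at a given $m\le M_b$ has probability at most $2^{-10uh/m}$. The same bound holds for the absence of a signal at a given $m\ge6400M_b$.

For $b=2^l$, put
$$M_b^*=\min(M_b,h),\qquad\sigma_l^*=\frac{b}{(hM_b^*)^{1/2}}=\max\Big(\frac{v_b}{\sqrt h},\frac bh\Big).$$
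Then $\sigma_l(h)/2\le\sigma_l^*\le\sigma_l(h)$. We claim that

$$\sigma_l^*/114\le\hat\sigma_l\le\sigma_l^*, \tag{7}$$

except with probability at most $3\cdot2^{-10uy_l}$, where $y_l=\max\{1,h/(12800M_b^*)\}$.

It suffices to show that $M_b^*\le\hat M_b\le12800M_b^*$. The left inequality fails only if some dyadic $m<M_b^*$ signals. Summing over these $m$ gives probability at most $2\cdot2^{-10uy_l}$. The right inequality is automatic if $12800M_b^*\ge h$. Otherwise there is a dyadic $m\in[6400M_b,12800M_b]$ with $4b\le m\le h$, and it signals except with probability at most $2^{-10uy_l}$. This proves the claim.

The union bound over $I$ costs only a constant. To see this, let $\varsigma=\min_{l\in I}\sigma_l^*$ and $I'=\{l\in I:2^l/h\le\varsigma\}$. List $I'$ in decreasing order, with ranks $i=0,1,\dots$. For the element of rank $i$,
$$h/M_b^*=(\sigma_l^*h/b)^2\ge(\varsigma h/b)^2\ge4^i.$$
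Hence (7) holds throughout $I'$, except with probability at most
$$3\sum_{i\ge0}2^{-10u\max(1,\,4^i/12800)}\le27\cdot2^{-10u}.$$

Suppose that it does. The minimizer of $\sigma_l^*$ belongs to $I'$, so $\hat\sigma_\pi\le\varsigma$. Since $\hat\sigma_l\ge2^l/h$ always, it follows that $\pi\in I'$. Therefore
$$\sigma_\pi(n/u)\le\sigma_\pi(h)\le228\,\hat\sigma_\pi\le s/12,\qquad s\le3000\varsigma\le3000\cdot14400\,\min_{l\in I}\sigma_l(n/u).$$

It remains to check the center. The index $\pi$ is independent of the last third of the sample. Given $\pi$, each estimate in step 4 lies within $4\sigma_\pi(h)$ of $F_\pi$ with probability at least $3/4$. So $d(Z,F_\pi)\le12\sigma_\pi(h)\le s$, except with probability at most $e^{-150u}$. If $h<4\cdot2^\pi$, then $s>1$ and there is nothing to check.

The total failure probability is at most $27\cdot2^{-10u}+e^{-150u}\le2^{-u-1}$. ■

Let $R_n(F)$ denote (1) with $G$ replaced by $F$. The natural targets are the limit law, when one exists, and the exact distribution $G_n$.

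**Theorem 3.1** *Let $\hat b$ be given by Algorithms 2.1 and 3.1. There is an absolute constant $C$ such that the following hold for every sequence of statistics and every $P$.*

*(i) For all $n\ge3$ and integers $t\ge1$, with probability at least $1-2^{3-t}$, simultaneously for all $F$,*

$$\begin{aligned}\|\hat G_{n,\hat b}-F\|-\min_{b\in\mathcal B}\|\hat G_{n,b}-F\|&\le C\Big(1+\frac{\log\Lambda_n}t\Big)\,r(n/t,F)\\&\le C(t+\log\Lambda_n)\,R_n(F).\end{aligned} \tag{8}$$

*(ii) We have $\log\Lambda_n\le t$ outside a set of upper logarithmic density at most $2^{1-t}$. If $t=t_n\to\infty$, however slowly, the exceptional set has logarithmic density zero.*

*(iii) For every $n\ge3$, we have $\log\Lambda_n\le1+\log\log n$.*

*(iv) Suppose that, for some $G$, some $a,c>0$, and all sufficiently large dyadic $b\le b'$,*
$$\|G_{b'}-G\|\le c\,(b/b')^a\|G_b-G\|\qquad\text{and}\qquad v_b\le c\,v_{b'}.$$
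*Then $\Lambda_n$ is bounded.*

**Proof.** The first line of (8) follows from Theorem 2.1 and Lemma 3.2. The second follows from $r(n/t,F)\le t\,r(n,F)\le tR_n(F)$, where the last step uses Lemma 3.1(i). Parts (ii)–(iv) follow from Lemma 2.1, with $\lambda=2^t$ in (ii). ■

Taking $t=\lceil\log_2(8/\epsilon)\rceil$ gives (2).

**Remark 3.1** If $\mathcal B$ contains the minimizer in (1), the minimum on the left of (8) has expectation at most $R_n(F)$.

One may instead let $\mathcal B$ be the set of dyadic integers in $[j_n,k_n]$, where $j_n\to\infty$ and $k_n/n\to0$. Then $\sum_{b\in\mathcal B}Var[\hat G_{n,b}(x)]=O(k_n/n)$. So, if $T_n$ has a continuous limit law, the test based on $\hat b$ has the correct asymptotic level along all $n$, including the exceptional ones.

**Remark 3.2** The envelope in (1) cannot be replaced by the bias itself. Let $\mu$ be the point mass at zero, and fix $n$. Let $T_1\equiv0$, and $T_b\equiv1$ for $2\le b\le n$. Continue with either $T_b\equiv0$ or $T_b\equiv1$ for all $b>n$. Without the envelope, the benchmark would be at most $2/n$ in both cases. But a rule based on $T_1,\dots,T_n$ cannot distinguish the two cases, and their limit laws are at distance one.

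**Remark 3.3** Nor can the term $b/n$ be omitted. Keep the same $\mu$, fix a dyadic $b_0\in[16,n/2]$, and put $\eta=b_0/(100n)$. Let $X_i=(U_i,V_i)$, with $U_i$ uniform and independent of $V_i$, and let $S_b=\sum_{i\le b}U_i\bmod1$. Define a binary statistic as follows.

- For $b<b_0$, let $T_b=0$ exactly when $S_b\le1/2$.
- For $b\ge b_0$, let $T_b=0$ exactly when $S_b\le1/2+\eta$ and $\max_{i\le b}V_i\le(1+2\eta)^{-1/b}$.

Under $P$, let $V_i\equiv0$. Then $G_b(0)=1/2+\eta$ for all $b\ge b_0$. Under $P'$, let $V_i$ be a uniform variable, reset to zero unless it exceeds $(1+2\eta)^{-1/b_0}$. Then $G_b(0)=1/2$ for all $b$.

The laws of the two samples are within $1/50$ in total variation, so an error of order $b_0/n$ is unavoidable under one of them. Yet sums modulo one over distinct subsets are pairwise independent. Without $b/n$, both benchmarks would be at most $\binom n{b_0/2}^{-1/2}$.

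## 4 Exceptional Sample Sizes Are Unavoidable

Let $\mathcal D$ be the class of densities $f$ on $[0,1]$ such that $1/2\le f\le3/2$ and $f(0+)$ exists. Consider $T_n=n\min_iX_i$, with $\mu$ the point mass at one. The limit law is exponential, and $G(1)=1-e^{-f(0+)}$. Put
$$\bar R_n=\min_{b\le n\text{ dyadic}}\Big\{\sup_{b'\ge b}|G_{b'}(1)-G(1)|+(b/n)^{1/2}\Big\}.$$
From $v_b^2\le b/4$ we obtain

$$r(n/t,G)\le3\sqrt t\,\bar R_n,\qquad1\le t\le n. \tag{9}$$

To check this, use the minimizing $b$ if $bt\le n$, and use $b=1$ otherwise.

**Theorem 4.1** *There are absolute constants $c>0$ and $\ell_*$ such that the following hold for every sequence of estimators $\hat g_n(X_1,\dots,X_n)$, possibly randomized.*

*(i) For each integer $\ell\ge\ell_*$, there is an $f\in\mathcal D$ for which*
$$Prob_f\{|\hat g_n-G(1)|\ge c(\log\ell)^{1/2}\bar R_n\}\ge1/4$$
*on a set of $n$ of upper logarithmic density at least $1/(15\ell)$.*

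*(ii) There is an $f\in\mathcal D$ for which*
$$Prob_f\{|\hat g_n-G(1)|\ge c(\log\log n)^{1/2}\bar R_n\}\ge1/4$$
*for infinitely many $n$.*

**Proof.** For $p\ge1$, take $\ell_p=\ell$ in (i) and $\ell_p=\ell_*+p$ in (ii). Put
$$a_0=0,\qquad a_1=\ell_1,\qquad a_{p+1}=a_p+\ell_p,\qquad n_p=8^{a_p},\qquad\lambda_p^2=\frac{\log\ell_p}{16}.$$
Let $\omega_1,\omega_2,\dots$ be independent. Each $\omega_p$ equals zero with probability $1/2$, and is otherwise uniform on $\{1,\dots,\ell_p\}$. Using the Haar functions $\psi_j=1_{[0,2^{-j}]}-1_{(2^{-j},2^{1-j}]}$, define
$$f_\omega=1+\sum_{p\ge1}\eta_p\psi_{a_p+\omega_p},\qquad\eta_p=\lambda_p2^{-a_p+\omega_p/2}\,1\{\omega_p\ne0\}.$$
If $\ell_*$ is large, then $\eta_p\le2^{-a_{p-1}}/4$. Consequently

$$\sum_{p'>p}\eta_{p'}\le2^{-a_p}/2,\qquad p\ge0. \tag{10}$$

In particular, $f_\omega$ and all its partial sums belong to $\mathcal D$.

Fix $p$ and $n\in[n_p,2n_p]$, and put $b=2^{a_p+\omega_p}$. The first $p$ terms of the series are constant on $[0,1/b]$. Also $(1-y/b')^{b'}=e^{-y}+O(1/b')$ uniformly in $y\in[1/2,3/2]$. By (10), the bias at every $b'\ge b$ is therefore $O(2^{-a_p})$. Hence, for an absolute $C_1$,

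$$\bar R_n\le C_12^{-a_p+\omega_p/2}. \tag{11}$$

Condition on $\omega_1,\dots,\omega_{p-1}$. Let $f^{(i)}$ be the density obtained by setting $\omega_p=i$ and deleting all later terms. Put $z_i=1-\exp\{-f^{(i)}(0+)\}$. Then
$$|G(1)-z_{\omega_p}|\le2^{-a_p},\qquad|z_i-z_0|\ge e^{-3/2}\lambda_p2^{-a_p+i/2}\quad(i\ge1).$$

Call $\hat g_n$ accurate if $|\hat g_n-G(1)|<\lambda_p\bar R_n/(20C_1)$. Take $\ell_*$ large enough that $\lambda_p\ge20$. By (11), accuracy then implies
$$|\hat g_n-z_{\omega_p}|\le0.1\,\lambda_p2^{-a_p+\omega_p/2}.$$
Since $e^{-3/2}>0.2$, the interval so defined for $\omega_p=0$ is disjoint from all the others. An accurate estimator therefore decides correctly whether $\omega_p=0$.

We show that this decision cannot be made reliably. Let $P_i$ be the law of $n$ observations from $f^{(i)}$, and let $\bar P=\ell_p^{-1}\sum_{i\ge1}P_i$. The differences $f^{(i)}-f^{(0)}$ are orthogonal, and $f^{(0)}$ is constant on the union of their supports. Moreover,
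$$\int\frac{(f^{(i)}-f^{(0)})^2}{f^{(0)}}\le\frac{4\lambda_p^2}{n_p}.$$
The cross terms in the chi-squared divergence thus vanish, and
$$\chi^2(\bar P,P_0)\le\ell_p^{-1}(1+4\lambda_p^2/n_p)^n\le\ell_p^{-1}e^{8\lambda_p^2}=\ell_p^{-1/2}.$$

Restoring the later terms changes the law of the sample by a chi-squared divergence of at most
$$\exp\Big\{8\sum_{p'>p}\lambda_{p'}^2\,n_p/n_{p'}\Big\}-1.$$
Both bounds tend to zero as $\ell_*\to\infty$, uniformly in $p$. So, for large $\ell_*$, the probability that $\hat g_n$ is inaccurate is at least $2/5$ on average over $\omega$.

Let $E_n$ be the set of $\omega$ for which this probability is at least $1/4$. It follows that $Prob(E_n)\ge1/5$ for every $n\in\bigcup_p[n_p,2n_p]$.

In (i), this union has logarithmic density $1/(3\ell)$. Apply the reverse Fatou lemma to $(\log N)^{-1}\sum_{n\le N}n^{-1}1_{E_n}$, with the sum restricted to the union. This yields an $\omega$ with the required property.

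In (ii), the same lemma gives an $\omega$ that lies in infinitely many $E_{n_p}$. It remains to note that $\log\ell_p/\log\log n_p\to1/2$. ■

**Remark 4.1** The theorem shows that the first line of (8) is sharp. Fix $C_0$. Suppose that, for every $f\in\mathcal D$, an estimator has error at most $C_0\,r(n/t,G)$ with probability greater than $3/4$, outside a set of upper logarithmic density at most $\epsilon$. Then (9) and part (i) force $t\ge c'\log(1/\epsilon)$ for small $\epsilon$. If the bound is required for all large $n$, with $t=t_n$, then part (ii) forces $t_n\ge c'\log\log n$ infinitely often. Here $c'>0$ depends only on $C_0$.

Theorem 3.1 attains both orders when $\mathcal B$ contains all dyadic $b\le n$. The minimum on the left of (8) is then controlled by Markov's inequality, because $R_n(G)\le\frac32r(n,G)$.

## 5 The Time Series Case

Now let $\{X_i\}$ be strictly stationary, and put
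$$\hat G_{n,b}(x)=\frac1{n-b+1}\sum_{i=1}^{n-b+1}1\{T_b(X_i,\dots,X_{i+b-1})\le x\}.$$
Let $\beta(k)$ be the coefficient of absolute regularity. This is the total variation distance between the joint law of $(X_i)_{i\le0}$ and $(X_i)_{i\ge k}$ and the product of their laws.

**Assumption 5.1** *We have $\sum_kk\beta(k)<\infty$. The dyadic integers $j_n\le n$ satisfy $j_n\to\infty$ and $n^3\beta(j_n)\to0$.*

For example, $j_n\asymp(\log n)^2$ serves for every process with geometrically decreasing $\beta(k)$.

Let $\xi_i=1\{T_b(X_i,\dots,X_{i+b-1})\le\cdot\}-G_b$ and $c(i)=E\langle\xi_0,\xi_i\rangle$. Redefine $v_b^2=\sum_{i\in\mathbb Z}c(i)$, and retain (6). Run the same two algorithms with $2^{K_0}=j_n$, and restrict the minimum in (1) to $b\ge j_n$. The term $s_n(b)$ is still the exact standard deviation.

**Theorem 5.1** *Assume Assumption 5.1. Then Theorem 3.1 holds for $t\le\log_2n$ and $n\ge n_0$, with $4C$ in place of $C$ in the second line of (8). The integer $n_0$ depends only on $\beta(\cdot)$ and $\{j_n\}$, and not on the statistic.*

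**Proof.** We first verify Lemma 3.1(ii) for $b\ge j_n$ and $4b\le m\le n$. Take $n$ so large that $n^3\beta(j_n)\le1/40$ and $\sum_{k>j_n}k\beta(k)\le1/8$.

We have $|c(i)|\le1/4$ for all $i$, and $|c(i)|\le\beta(i-b+1)$ for $i\ge b$. Splitting sums at $2b$ gives $v_b^2\le2b$. It also gives, for every $q\ge1$,

$$\Big|E\big\|\textstyle\sum_{i\le q}\xi_i\big\|^2-qv_b^2\Big|\le2\displaystyle\sum_{i\ge1}i|c(i)|\le2b^2. \tag{12}$$

Take $q=m-b+1\ge3m/4$. These estimates give every assertion of Lemma 3.1(ii) except the lower probability bound. They also give $r(n,F)\le4R_n(F)$: use (12) when $4b\le n$, and $v_b^2\le2b$ otherwise.

For the lower probability bound we adapt an argument of Hoffmann-Jørgensen (1974); compare Peligrad (1985). Let $\{\xi_i'\}$ come from an independent copy of the process. Put
$$S_j=\sum_{i\le j}(\xi_i-\xi_i'),\qquad S^*=\max_{j\le q}\|S_j\|.$$
The summands have norm at most one, and their joint law is symmetric. Those with $i\le j$ and those with $i>j+2b$ are independent up to $2\beta(b)$ in total variation.

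Suppose that $Prob\{\|Y-Y'\|>30b/m\}<0.2$. Then $Prob\{\|S_q\|>30b\}<0.2$. Decompose according to the first $j$ with $\|S_j\|>32b$, and discard the next $2b$ summands. Adding an independent symmetric vector leaves the norm at least as large with probability at least $1/2$. Hence
$$Prob\{S^*>32b\}\le0.4+4m\beta(b)\le1/2.$$

Next, decompose according to the first passage above a level $y\ge0$. The overshoot is at most one, and discarding the next $2b$ summands costs at most $2b$. By stationarity,
$$Prob\{S^*>y+35b\}\le\tfrac12Prob\{S^*>y\}+2m\beta(b).$$
Thus $Prob\{S^*>35bi\}\le2^{-i}+4m\beta(b)$. Since $S^*\le m$,
$$E(S^*)^2\le(35b)^2\sum_{i\ge0}(2i+1)2^{-i}+4m^3\beta(b)\le7351b^2.$$
On the other hand, (12) gives $E\|S_q\|^2\ge\frac32mv_b^2-4b^2$. Therefore $m<6400M_b$, which proves the lower probability bound.

The proof of Lemma 3.2 used only Lemma 3.1(ii) and independence. It is a union bound over at most $(K+1)^2$ events concerning segments of a single length, and one event concerning $\pi$ and the segments of the last third. All the gaps involved are at least $j_n$. Dependence therefore changes the probability of each event by at most $n\beta(j_n)$, and their total by $O(n^{-2}\log^2n)$.

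For $t\le\log_2n$ and $u\le u_K$, we have $2^{-u}\ge\{2n(K+1)^2\}^{-1}$. The additional error is thus at most $2^{-u-1}$ for large $n$. So Assumption 2.2 holds, and Theorem 2.1 and Lemma 2.1 complete the proof. ■

## 6 Confidence Intervals in the Stationary Case

Confidence regions can be obtained by inverting the tests above. The usual subsampling interval is based instead on the centered distribution
$$L_{n,b}(x)=\frac1{n-b+1}\sum_{i=1}^{n-b+1}1\{\tau_b(\hat\theta_{n,b,i}-\hat\theta_n)\le x\},$$
where $\hat\theta_{n,b,i}$ is the estimator computed on the $i$th block. Let $J_b$ be the distribution function of $\tau_b(\hat\theta_b-\theta)$.

**Assumption 6.1** *The process is strictly stationary, and its strong mixing coefficients satisfy $\sum_k\alpha(k)<\infty$. The laws $J_n$ converge weakly to $J$. For a known $\gamma\in(0,1/2]$ and some $c$, we have $\tau_b/\tau_m\le c(b/m)^\gamma$ whenever $b\le m$.*

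Use $d(F,F')=\int|F-F'|\,d\mu$, where the probability measure $\mu$ has a bounded density. Put
$$F_k=J_{2^k},\qquad\sigma_k(m)=(2^k/m)^\gamma,\qquad\nu=n/t,\qquad K_0=0.$$

For an index set $I$ with least element $k$, give $B(I,u)$ the radius $\sigma_k(\nu/u)$. Its center is the metric median of $16u$ estimates $L_{h,2^k}$, computed on segments of length $h=\lfloor n/(32u)\rfloor$ separated by gaps of length $h$. If $2^{k+1}>h$, the center is arbitrary. Let $\hat b$ be given by Algorithm 2.1, with $L_{n,b}$ in place of $\hat G_{n,b}$.

**Theorem 6.1** *Assume Assumption 6.1, and let $t=t_n\to\infty$ with $t_n=O(\log\log n)$. With probability tending to one,*
$$d(L_{n,\hat b},J)\le\min_{b\in\mathcal B}d(L_{n,b},J)+C(t_n+\log\Lambda_n)\min_{b\le n}\Big\{\max_{b\le b'\le n}d(J_{b'},J)+(b/n)^\gamma\Big\},$$
*where $b$ and $b'$ in the last term are dyadic, and $C$ depends only on $\gamma$. Moreover, $\log\Lambda_n\le t_n$ outside a set of logarithmic density zero.*

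**Proof.** Let $U_{h,b}$ be $L_{h,b}$ with $\theta$ in place of $\hat\theta_h$. For $b\le h/2$, summing covariances gives $\sup_xVar[U_{h,b}(x)]=O(b/h)$. Also, $L_{h,b}$ is a translate of $U_{h,b}$ by $\tau_b(\hat\theta_h-\theta)$. Translation by $y$ moves a distribution function by at most a constant times $|y|$ in the metric $d$.

By tightness of $\{J_h\}$, there is therefore a constant $c_P$ with
$$Prob\{d(L_{h,b},J_b)>c_P(b/h)^\gamma\}\le1/4\qquad\text{for all }b\le h/2.$$

Apply this on each segment. The joint law of the $16u$ indicators of these events is within $32u\,\alpha(h)$ of the product law in total variation. Hence the metric median lies within $3c_P(b/h)^\gamma$ of $J_b$, except with probability at most $e^{-2u}+32u\,\alpha(h)$. For large $n$ this is at most $2^{-u}$, because $\alpha(h)=O(1/h)$ and $u=O(\log\log n)$.

For large $n$ we also have $h\ge n/(64u)$. So the radius is at least $(t/64)^\gamma(b/h)^\gamma$, which eventually exceeds $3c_P(b/h)^\gamma$. If $2b>h$, the radius eventually exceeds one.

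Thus Assumption 2.2 holds with $A=1$. Now apply Theorem 2.1, the bound $r(n/t^2,J)\le t\,r(n,J)$, and Lemma 2.1(ii). ■

## 7 An Example

The following two statistics have the same bound $O(1/b)$ on the bias, but very different stochastic errors. They show why Section 3 estimates the variance.

First, let the $X_i$ be uniform on $[0,1]$, let $T_b=b\min_iX_i$, and let $\mu$ be the point mass at one. Then $G_b(1)=1-(1-1/b)^b$, so the bias is of exact order $1/b$. For $y\le1/b$ we have $\|g_b(y)\|=(1-1/b)^b$, and hence $v_b^2\asymp b$. Therefore $R_n\asymp n^{-1/3}$, attained at $b\asymp n^{1/3}$. Theorem 3.1(iv) applies.

Second, let $T_b=\sqrt b\,|\bar X_b|$. Suppose the $X_i$ are i.i.d. with mean zero, variance one and a finite fourth moment, and satisfy Cramér's condition. The Edgeworth expansion (Feller, 1971, Chapter XVI) gives, uniformly in $z$,
$$Prob\{\sqrt b\,\bar X_b\le z\}=\Phi(z)+b^{-1/2}p(z)+O(1/b),$$
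where $p$ is even and has a bounded derivative. The term in $p$ cancels over symmetric intervals, so the bias is $O(1/b)$.

Now condition on $X_1=y$, and apply the expansion to the other $b-1$ observations. The symmetric interval is shifted by $w=y/\sqrt{b-1}$. Its probability changes by $O(w^2+|w|b^{-1/2}+b^{-1})$. Hence $\|g_b(y)\|=O\{(1+y^2)/b\}$, and $v_b=O(1)$. Taking $b\asymp n^{1/2}$ gives $R_n=O(n^{-1/2})$. Balancing $1/b$ against the usual bound $(b/n)^{1/2}$ would guarantee only $n^{-1/3}$.

The same rule attains both rates, in the sense of Theorem 3.1, without being told which case it faces.

## 8 Conclusions

For i.i.d. data, one block size rule attains the benchmark (1) for all statistics and all distributions. It does so with high probability and up to a constant factor, outside a set of sample sizes of arbitrarily small logarithmic density. No estimator does this at every sample size, and the cost of insisting on every sample size is a factor of order $\log\log n$ in the number of observations. The rule also applies to absolutely regular time series under Assumption 5.1.

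The results have three limitations. The constants were chosen to simplify the proofs, and are far too conservative for practical use. The loss measures the error of the estimated distribution, rather than the coverage error of an interval. For the centered distribution of Section 6, the benchmark uses the standard error bound, which can exceed the exact stochastic error.

## References

Bickel, P.J. and Sakov, A. (2008). On the choice of m in the m out of n bootstrap and confidence bounds for extrema. *Statistica Sinica* **18**, 967–985.

Boucheron, S. and Thomas, M. (2015). Tail index estimation, concentration and adaptivity. *Electronic Journal of Statistics* **9**, 2751–2792.

Cai, T.T. and Low, M.G. (2006). Adaptation under probabilistic error for estimating linear functionals. *Journal of Multivariate Analysis* **97**, 231–245.

Carpentier, A. and Kim, A.K.H. (2015). Adaptive and minimax optimal estimation of the tail coefficient. *Statistica Sinica* **25**, 1133–1144.

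Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley, New York.

Goldenshluger, A. and Nemirovski, A. (1997). On spatially adaptive estimation of nonparametric regression. *Mathematical Methods of Statistics* **6**, 135–170.

Götze, F. and Račkauskas, A. (2001). Adaptive choice of bootstrap sample sizes. In *State of the Art in Probability and Statistics*, IMS Lecture Notes **36**, 286–309.

Hall, P., Horowitz, J.L., and Jing, B.-Y. (1995). On blocking rules for the bootstrap with dependent data. *Biometrika* **82**, 561–574.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics* **19**, 293–325.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* **58**, 13–30.

Hoffmann-Jørgensen, J. (1974). Sums of independent Banach space valued random variables. *Studia Mathematica* **52**, 159–186.

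Hsu, D. and Sabato, S. (2016). Loss minimization and parameter estimation with heavy tails. *Journal of Machine Learning Research* **17**(18), 1–40.

Lepski, O.V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and its Applications* **35**, 454–466.

Nemirovsky, A.S. and Yudin, D.B. (1983). *Problem Complexity and Method Efficiency in Optimization.* Wiley, New York.

Nordman, D.J. and Lahiri, S.N. (2014). Convergence rates of empirical block length selectors for block bootstrap. *Bernoulli* **20**, 958–978.

Peligrad, M. (1985). An invariance principle for φ-mixing sequences. *Annals of Probability* **13**, 1304–1313.

Politis, D.N. and Romano, J.P. (1994). Large sample confidence regions based on subsamples under minimal assumptions. *Annals of Statistics* **22**, 2031–2050.

Politis, D.N., Romano, J.P., and Wolf, M. (1999). On the asymptotic theory of subsampling. Working Paper 99-52, Universidad Carlos III de Madrid.

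Politis, D.N. and White, H. (2004). Automatic block-length selection for the dependent bootstrap. *Econometric Reviews* **23**, 53–70.

Spokoiny, V.G. (1996). Adaptive hypothesis testing using wavelets. *Annals of Statistics* **24**, 2477–2498.

Zhang, Q., Lahiri, S.N., and Nordman, D.J. (2022). On optimal block resampling for Gaussian-subordinated long-range dependent processes. arXiv:2208.01713.
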